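# Minimax estimation of the mean density of random closed sets without smoothness assumptions on their law

Claude

*Autonomous unpublished manuscript*

**Abstract:** We estimate the mean density of a non-stationary random closed set of dimension $0<n<d$ in $\mathbb R^d$, made of $C^2$ pieces, from $N$ independent copies. The known rates require a smooth intensity. We show that upper bounds on the curvature, the boundary and the anisotropy of the set can replace this requirement. For $n\le3$, and for pieces with reach bounded below and controlled overlaps, the minimax mean integrated square error has exact order $N^{-n/(2d-n)}$. The "Minkowski content"-based estimator attains it with a bandwidth depending only on $N,n,d$. Such a bandwidth also gives asymptotic confidence regions, free of unknown constants, at almost every $m$-tuple of points where the mean density is positive. With a moment condition in place of the conditions on reach and overlaps, we find the minimax exponent for all $n$ and $d$. We also characterize the directional bounds under which uniformly consistent estimation is possible.

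**MSC 2020 subject classifications:** Primary 60D05, 62G07, 62C20.

**Keywords and phrases:** Random closed sets, Minkowski content, minimax rates, rose of directions, velocity averaging, confidence regions.

**Contents:** 1. Introduction. 2. Preliminaries. 3. General results for mean measures and random signs. 4. Applications to the estimation of the mean density.

## 1. Introduction

Let $\Theta$ be a random closed set in $\mathbb R^d$ of integer dimension $0<n<d$, such as a system of fibres or surfaces, and put $q:=d-n$. Its *mean density* $\lambda$, when it exists, is the Lebesgue density of the measure $\mu:=\mathbb E[\mathcal H^n(\Theta\cap\cdot)]$. Given independent copies $\Theta^{(1)},\dots,\Theta^{(N)}$, the *"Minkowski content"-based estimator* recovers $\lambda$ by counting hits:

$$
\widehat\lambda_{N,r}(x):=\frac1{Nb_qr^q}\sum_{i=1}^N\mathbf 1\{\operatorname{dist}(x,\Theta^{(i)})\le r\},\tag{1}
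$$

where $b_q$ is the volume of the unit ball of $\mathbb R^q$.

This estimator comes from the approximation results in [1, 16, 17]. For germ-grain models with a $C^1$ intensity and grains of positive reach, Camerlenghi and Villa [4] found its optimal bandwidth, which gives a mean square error of order $N^{-2/(q+2)}$. Camerlenghi, Macci and Villa [3] proved large and moderate deviation principles at finitely many points and constructed confidence regions. These regions involve bias coefficients which depend on the unknown law. They also pointed to the estimation of the whole function $\lambda$ as a further goal. Kernel estimators are studied in [2].

The closest lower bound that we know is due to Chen and Gao [5]. They show that the integral of an $s$-Hölder probability density over a given $n$-dimensional submanifold can be estimated at the rate $N^{-s/(2s+q)}$, and no faster. Such an integral is a value of the mean density of a randomly translated manifold.

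All these rates come from smoothness assumed of the law. For random points nothing else is possible, since no estimator is uniformly consistent over the densities on $[0,1]$ bounded by $2$ [7, Chapter 4].

We show that sets of positive dimension behave differently. In the simplest case, $\Theta$ is a $C^2$ submanifold with reach bounded below and no boundary near the window $W=[0,1]^d$. We assume that its rose of directions, that is, the distribution of the tangent plane at a given location, has a density bounded by a constant. Nothing else is assumed about how $\Theta$ is distributed in space. Then the mean density exists and, for $n\le3$,

$$
\inf_{\widetilde\lambda}\ \sup_\Theta\ \mathbb E\|\widetilde\lambda-\lambda\|_{L^2(W)}^2\asymp N^{-n/(2d-n)}.\tag{2}
$$

Here and below, the lower bounds require the constants defining the class to be large enough. The order in (2) is $N^{-1/3}$ for fibres in the plane, $N^{-1/5}$ for fibres in space, and $N^{-1/2}$ for surfaces in space. The estimator (1) attains it with $r\asymp N^{-2/(2d-n)}$.

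Our main result, Theorem 11, proves (2) for unions of pieces with boundary, under bounds on their boundaries and overlaps. It also shows that an additional Sobolev smoothness $\beta\le1$ of $\lambda$ improves the rate only when $\beta>n/4$. At $\beta=1$ the order found in [4] is minimax.

Theorem 9 and Remark 12 show that the directional bound and the curvature bound are both needed. Theorem 13 gives the minimax exponent in all dimensions under a moment condition, using a new estimator. It also covers merely integrable curvature, when position and direction have a bounded joint density. Theorem 14 gives confidence regions without a bias correction, for $n\le 3$ and almost every tuple of points of positive mean density.

The mechanism is roughly the following. An oscillation of $\lambda$ with wavelength $h$ comes mainly from the parts of $\Theta$ that follow the wave fronts over a distance $\sqrt h$. Their directions form a set of measure $h^{n/2}$, so the oscillation must be small. This is the velocity averaging effect of kinetic theory [12], and our Fourier splitting is that of DiPerna and Lions [8], where the exponent $1/4$ appears. We apply it to the tangent planes of $\Theta$, and also to the bias of (1). For the lower bounds, we put bumps of height $h$ and width $\sqrt h$ on a random flat. Their signs are random, with a bias that depends on the flat in an unknown way.

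Section 2 contains the assumptions. Section 3 gives the averaging estimates and a lower bound for random signs. The statistical results are in Section 4.

## 2. Preliminaries

We write $A_{\oplus r}$ for the parallel set of $A$, $B_t(x)$ for a closed ball, $\mathcal Ff(\xi)=\int e^{-i\xi\cdot x}f(x)\,dx$, and $H^s$ for the $L^2$ Sobolev spaces on $\mathbb R^d$. Put $W:=[0,1]^d$ and $U:=(-2,3)^d$. We fix two smooth functions with values in $[0,1]$:

- $\chi$ has compact support in $U$ and equals $1$ on $[-1,2]^d$;
- $\psi$ is radial, equals $1$ on $B_1(0)$ and vanishes outside $B_2(0)$.

Unless stated otherwise, positive constants $c,C$ depend only on $d$, on these functions, and on the parameters $M,\gamma$ introduced below.

### 2.1. Piecewise smooth random closed sets

A *sheet* $S$ is a compact subset of an embedded $n$-dimensional $C^2$ submanifold which is the closure of a relatively open set with Lipschitz boundary $\partial S$. It need not be connected, and $\partial S$ may be empty.

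Let $G$ be the manifold of orthogonal projections of rank $n$ in $\mathbb R^d$, with rotation invariant probability $\gamma_0$. We write $D$ for the differential on $G$ and $P^\perp:=\mathrm{Id}-P$. For $y\in S$, let $P_y\in G$ be the projection onto the tangent plane, and let $\kappa(y)$ be the norm of the differential of $y\mapsto P_y$.

Throughout, $\Theta=\bigcup_jS_j$ is the union of a locally finite point process of sheets, with $\mathcal H^n(S_i\cap S_j)=0$ for $i\ne j$. Define random measures on $\mathbb R^d\times G$ by

$$
v:=\sum_j\int_{S_j}\delta_{(y,P_y)}\,\mathcal H^n(dy),
$$

$$
k:=\sum_j\Big(\int_{S_j}\kappa(y)\,\delta_{(y,P_y)}\,\mathcal H^n(dy)+\int_{\partial S_j}\delta_{(y,P_y)}\,\mathcal H^{n-1}(dy)\Big),
$$

and put $V:=\mathbb E[v]$, $K:=\mathbb E[k]$. The measure $v$ is determined by the set $\Theta$, through its approximate tangent planes. For measurability questions see [18]. The disintegration $V(dx,dP)=R_x(dP)\mu(dx)$ defines the *rose of directions* $R_x$.

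We shall use the following *tube formula* [10, Theorems 4.8 and 4.18]. Suppose that a sheet has reach at least $1/M$, and that $r\le1/(2M)$. Then $(y,u)\mapsto y+u$ maps

$$\{(y,u):y\in S\setminus\partial S,\ P_yu=0,\ |u|\le r\}$$

bijectively onto the set of points of $S_{\oplus r}$ whose nearest point in $S$ is not on $\partial S$. The principal curvatures are bounded by $M$, so the Jacobian lies between $(1-Mr)^n$ and $(1+Mr)^n$.

### 2.2. Assumptions and minimax risk

Let $M\ge1$ and let $\gamma$ be a probability on $G$. Our basic assumption is the following.

**(H1)** $\mu(U)\le M$, and $V+K\le M(\mu+\mathcal H^d)\otimes\gamma$ on $U\times G$.

The estimator (1) does not count multiple hits, so for it we also need to control

$$O_r:=\sum_{i<j}\mathbf 1_{(S_i)_{\oplus r}\cap(S_j)_{\oplus r}}+\sum_j\mathbf 1_{(\partial S_j)_{\oplus r}}.$$

**(H2)** Every sheet has reach at least $1/M$, and $\|\mathbb E[O_r]\|_{L^2(W)}\le Mr^{q+1}$ for $0<r\le1/(2M)$.

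We call $\gamma$ *non-degenerate* if $\gamma\{P:P\omega=0\}=0$ for every unit vector $\omega$. By compactness of the sphere, this implies

$$\eta(t):=\sup_{|\omega|=1}\gamma\{P:|P\omega|\le t\}\to0\qquad(t\downarrow0).$$

Under $\gamma_0$, the variable $|P\omega|^2$ has the Beta$(n/2,q/2)$ distribution, so that $\eta(t)\le Ct^n$.

**Example 1.** Let $\Theta$ be one sheet, with reach at least $1/M_1$ and boundary disjoint from $U$. Suppose that $R_x\le M_1\gamma_0$ for $\mu$-a.e. $x\in U$. The tube formula bounds $\mathcal H^n(\Theta\cap U)$ and $\kappa$, and $O_r=0$ on $W$. Hence (H1) and (H2) hold with $\gamma=\gamma_0$ and $M=M(d,M_1)$.

**Example 2.** Consider a germ-grain model as in [3], with intensity measure $f(x,s)\,dx\,Q(ds)$ and a bounded second factorial moment density. Let $f$ be bounded and measurable, and let the grain have a rotation invariant law under $Q$. Assume that the grains $Z$ are sheets with reach bounded below, and that $\mathcal H^n(Z)$, $\mathcal H^{n-1}(\partial Z)$ and $r^{-q-1}\mathcal H^d((\partial Z)_{\oplus r})$, for $r\le1$, are uniformly bounded. Segments, discs and spheres with sizes in a compact subset of $(0,\infty)$ qualify.

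The grains overlap in null sets [17, Lemma 3]. Campbell's formula gives $V+K\le C\,\mathcal H^d\otimes\gamma_0$ and $\mathbb E[O_r]\le C(r^{2q}+r^{q+1})$, with $C$ depending on the stated bounds. Thus (H1) and (H2) hold.

For a class $\mathcal P$ of random closed sets, put

$$\mathcal R_N(\mathcal P):=\inf_{\widetilde\lambda}\ \sup_{\Theta\in\mathcal P}\mathbb E\|\widetilde\lambda-\lambda\|^2_{L^2(W)}.$$

The supremum runs over the members of $\mathcal P$ which have a mean density. The infimum runs over all estimators based on $N$ independent copies.

## 3. General results for mean measures and random signs

### 3.1. Averaging over directions

The first lemma is a Fourier form of the integration by parts formula for curvature varifolds with boundary [14].

**Lemma 3.** *Let $\zeta\in C^1_c(U)$. There are random tensor-valued measures $\nu_0,\nu_1$ on $\mathbb R^d\times G$, with*

$$|\nu_0|+|\nu_1|\le C(|\zeta|+|\nabla\zeta|)(v+k),$$

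*such that, for all $\xi\in\mathbb R^d$ and all $\mathbf b\in C^1(G;\mathbb R^d)$ with $P\mathbf b(P)=\mathbf b(P)$,*

$$
i\int e^{-i\xi\cdot y}\zeta(y)\,\xi\cdot\mathbf b(P)\,dv=\int e^{-i\xi\cdot y}\big(\mathbf b(P)\cdot d\nu_0+D\mathbf b(P)\cdot d\nu_1\big).\tag{3}
$$

*Proof.* On each sheet, $e^{-i\xi\cdot y}\zeta(y)\mathbf b(P_y)$ is a tangent field of class $C^1$. In an orthonormal basis $e_1,\dots,e_n$ of the tangent plane, its tangential divergence is

$$
e^{-i\xi\cdot y}\Big[(\nabla\zeta-i\zeta\xi)\cdot\mathbf b(P_y)+\zeta\sum_{l}e_l\cdot D\mathbf b(P_y)\,\partial_{e_l}P_y\Big].
$$

Apply the divergence theorem and sum over the sheets. The term with $\nabla\zeta$ and the boundary term define $\nu_0$. The last term defines $\nu_1$. Neither measure depends on $\xi$ or $\mathbf b$. □

**Lemma 4.** *Suppose that (H1) holds with an open set $U'\subset U$ in place of $U$, and that $\mu$ has a density $\lambda\in L^2_{\rm loc}(U')$. Let $F$ be the density of $V$ with respect to $\mathcal H^d\otimes\gamma$. For $\zeta\in C_c^1(U')$, put $\Phi(\xi,P):=\mathcal F[\zeta F(\cdot,P)](\xi)$. There are functions $g_0,g_1$ with*

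$$\|g_0\|_2\le C\|\zeta(1+\lambda)\|_2,\qquad\|g_1\|_2\le C\|(|\zeta|+|\nabla\zeta|)(1+\lambda)\|_2,$$

*such that, for all $\xi$ and all $m\in C^1(G)$,*

$$\Big|\int m(P)\Phi(\xi,P)\,\gamma(dP)\Big|\le g_0(\xi)\|m\|_{L^2(\gamma)}.\tag{4}$$

*If $\gamma$ is non-degenerate, $\xi\neq0$ and $m=|P\xi|^2\widetilde m$ with $\widetilde m\in C^1(G)$, then also*

$$\Big|\int m(P)\Phi(\xi,P)\,\gamma(dP)\Big|\le g_1(\xi)\Big\|\frac{|\xi|\,|m|}{|P\xi|^2}+\frac{|Dm|}{|P\xi|}\Big\|_{L^2(\gamma)}.\tag{5}$$

*Proof.* We have $F\le M(1+\lambda)$. Take $g_0(\xi):=\|\Phi(\xi,\cdot)\|_{L^2(\gamma)}$ and use the Cauchy–Schwarz inequality and Plancherel's theorem.

The measures $\mathbb E[\nu_0]$ and $\mathbb E[\nu_1]$ have densities with respect to $\mathcal H^d\otimes\gamma$ bounded by $C(|\zeta|+|\nabla\zeta|)(1+\lambda)$. Let $g_1(\xi)$ be a large constant times the sum of the $L^2(\gamma)$ norms of their Fourier transforms in $x$. Take expectations in (3) with $\mathbf b:=\widetilde m\,P\xi$. Then $\xi\cdot\mathbf b=m$. Off the $\gamma$-null set $\{P\xi=0\}$ we have $\mathbf b=mP\xi/|P\xi|^2$, so $|\mathbf b|+|D\mathbf b|$ is at most a constant times the function inside the norm in (5). The Cauchy–Schwarz inequality gives (5). □

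**Theorem 5** (Regularity of the mean density)**.** *Assume (H1) with a non-degenerate $\gamma$. Then $\mu$ has a density $\lambda$ on $U$, and $\|\lambda\|_{L^2(\operatorname{supp}\chi)}\le C$. For all $R\ge1$ and $0<\tau\le1$,*

$$\int_{|\xi|>R}|\mathcal F(\chi\lambda)|^2\,d\xi\le C\big(\eta(2\tau)+R^{-2}\tau^{-4}\big).\tag{6}$$

*If $\gamma=\gamma_0$ and $n\le3$, then $\|\chi\lambda\|_{H^{n/4}}\le C$.*

*Proof.* In the setting of Lemma 4, put $\omega:=\xi/|\xi|$ and $m(P):=\psi(P\omega/\tau)$. Applying (4) to $m$ and (5) to $1-m$, we get

$$
|\mathcal F(\zeta\lambda)(\xi)|\le\eta(2\tau)^{1/2}g_0(\xi)+\frac{C}{|\xi|}\Big(\int_{|P\omega|\ge\tau}\frac{\gamma(dP)}{|P\omega|^4}\Big)^{1/2}g_1(\xi).\tag{7}
$$

Fix an open cube $U'$ with $\operatorname{supp}\chi\subset U'\Subset U$. Suppose first that $\mu$ has a bounded density on $U'$. If $B_{2t}(x)\subset U'$, choose $0\le\zeta\le1$ supported in $B_{2t}(x)$, equal to $1$ on $B_t(x)$, with $|\nabla\zeta|\le2/t$. Use $|\mathcal F(\zeta\lambda)|\le M$ for $|\xi|\le L/t$, and (7) for the other frequencies. This gives

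$$
\|\lambda\|_{L^2(B_t(x))}\le C(L/t)^{d/2}+C\big(\eta(2\tau)^{1/2}+L^{-1}\tau^{-2}\big)\|1+\lambda\|_{L^2(B_{2t}(x))}.
$$

Given $\varepsilon>0$, choose $\tau$ small and then $L$ large, to obtain

$$t^{d/2}\|\lambda\|_{L^2(B_t(x))}\le\varepsilon(2t)^{d/2}\|\lambda\|_{L^2(B_{2t}(x))}+C_\varepsilon.\tag{8}$$

We absorb the first term on the right by a covering argument, as in [15]. Let $\Sigma<\infty$ be the supremum of the left side of (8) over all balls with $B_{2t}(x)\subset U'$. Cover $B_t(x)$ by a bounded number of balls $B_{t/4}(y)$ with $y\in B_t(x)$. Since $B_t(y)\subset U'$, the balls $B_{t/2}(y)$ are admissible in the definition of $\Sigma$. Hence (8) gives $\Sigma\le C(\varepsilon\Sigma+C_\varepsilon)$, and therefore $\Sigma\le C$.

In general, translate $\Theta$ by an independent vector, uniform on a small ball. This convolves $V$, $K$ and $\mu$ in the space variable. The translated set satisfies (H1) on $U'$ and has a bounded mean density there. The bound on $\Sigma$ does not depend on the radius of the small ball. Letting this radius tend to zero, weak compactness gives a density $\lambda\in L^2_{\rm loc}(U')$ with the required bound. Since $U'$ can be enlarged, $\lambda$ exists on $U$.

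We may now take $\zeta=\chi$ in Lemma 4, with $\|g_0\|_2+\|g_1\|_2\le C$. Then (7) gives (6).

If $\gamma=\gamma_0$ and $n\le3$, the integral in (7) is at most $C\sum_{l\ge0}(2^l\tau)^{n-4}\le C\tau^{n-4}$. For $|\xi|\ge1$, the choice $\tau=|\xi|^{-1/2}$ yields

$$|\mathcal F(\chi\lambda)(\xi)|\le C|\xi|^{-n/4}(g_0+g_1)(\xi).$$

Together with the $L^2$ bound, this proves the last assertion. □

**Remark 6.** The absolute continuity of $\mu$ can also be deduced from the structure theorem of De Philippis and Rindler [6]. For estimation we need the uniform bounds.

### 3.2. A lower bound for random signs

The next result is proved by the van Trees method [11]. We pass a Gaussian prior through a sine, which keeps the conditional probabilities admissible without a logarithmic loss.

Let $X$ be a random element with known law, and let $t_1,\dots,t_J$ be known $\mathbb R^L$-valued functions with

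$$|t_j|^2\le\overline\sigma,\qquad\mathbb E|t_j(X)|^2\ge\underline\sigma>0.$$

Given $X$, let $\varepsilon_1,\dots,\varepsilon_J$ be independent signs with means $g_1(X),\dots,g_J(X)$. The measurable functions $g_j$ are unknown, and $|g_j|\le\delta\le1/2$. Put $\theta_j:=\mathbb E[g_j(X)t_j(X)]$.

**Lemma 7.** *All estimators $\widehat\theta_j$, possibly randomized, based on $N$ independent copies of $(X,\varepsilon_1,\dots,\varepsilon_J)$ satisfy*

$$\sup_g\sum_{j=1}^J\mathbb E|\widehat\theta_j-\theta_j|^2\ge\frac{J\delta^2\underline\sigma^2}{e\,(L\overline\sigma+N\delta^2\underline\sigma)}.$$

*Proof.* By Jensen's inequality it suffices to consider non-randomized estimators. Let $\mathbf w_1,\dots,\mathbf w_J$ be independent standard Gaussian vectors in $\mathbb R^L$, and use the prior

$$g_j:=\delta\sin\big(\mathbf w_j\cdot t_j/\sqrt{\overline\sigma}\big).$$

We may assume that the Bayes risk is finite. The logarithmic gradient in $\mathbf w_j$ of the joint density of parameters and data is

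$$\mathbf s_j=-\mathbf w_j+\sum_{i=1}^N\frac{\varepsilon_{ij}\nabla_{\mathbf w_j}g_j(X_i)}{1+\varepsilon_{ij}g_j(X_i)}.$$

Given the parameters, the summands are independent and centred. With $\sigma_j:=\mathbb E|t_j(X)|^2$, it follows that

$$\mathbb E|\mathbf s_j|^2=L+N\,\mathbb E\frac{|\nabla_{\mathbf w_j}g_j(X)|^2}{1-g_j(X)^2}\le L+N\delta^2\sigma_j/\overline\sigma.$$

Integration by parts in $\mathbf w_j$ gives

$$
\mathbb E[(\widehat\theta_j-\theta_j)\cdot\mathbf s_j]=\mathbb E[\operatorname{div}_{\mathbf w_j}\theta_j]
=\frac{\delta}{\sqrt{\overline\sigma}}\,\mathbb E\big[|t_j(X)|^2e^{-|t_j(X)|^2/(2\overline\sigma)}\big]\ge\frac{\delta\sigma_j}{\sqrt{e\overline\sigma}}.
$$

By the Cauchy–Schwarz inequality, the Bayes risk for $\theta_j$ is at least $\delta^2\sigma_j^2/(e(L\overline\sigma+N\delta^2\sigma_j))$. This expression increases with $\sigma_j$. Summing over $j$ completes the proof. □

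## 4. Applications to the estimation of the mean density

### 4.1. Integrated risk of the "Minkowski content"-based estimator

Let $\mathcal P(\gamma,M)$ be the class defined by (H1) and (H2). Put

$$\lambda_r(x):=\mathbb E[\widehat\lambda_{N,r}(x)]=\frac{\mathbb P(x\in\Theta_{\oplus r})}{b_qr^q},\qquad\Omega(t):=\frac1{b_q}\int_{\{z\in\mathbb R^q:|z|\le1\}}\cos(tz_1)\,dz.$$

Then $|\Omega'|\le1$ and $|\Omega(t)-1|\le\min\{2,t^2\}$.

Although $\lambda_r$ depends on the directions of $\Theta$, the next result shows that, up to order $r$, it depends on $\lambda$ alone.

**Proposition 8** (Bias)**.** *Let $\gamma$ be non-degenerate, $\Theta\in\mathcal P(\gamma,M)$ and $r\le1/(2M)$. Then*

$$\big\|\lambda_r-\mathcal F^{-1}[\Omega(r|\xi|)\,\mathcal F(\chi\lambda)]\big\|_{L^2(W)}\le Cr.$$

*Proof.* Let $T_r(x)$ count the sheets within distance $r$ of $x$ whose point nearest to $x$ is not a boundary point. Then $|T_r-\mathbf 1_{\Theta_{\oplus r}}|\le O_r$. Let $\upsilon_P$ be the uniform probability on the unit ball of $\ker P$, and put

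$$\overline\lambda_r(x):=\int_G\int(\chi F)(x-ru,P)\,\upsilon_P(du)\,\gamma(dP).$$

Theorem 5 gives $\|\overline\lambda_r\|_2\le C$. By the tube formula,

$$(1-Mr)^n\,\overline\lambda_r\le\frac{\mathbb E[T_r]}{b_qr^q}\le(1+Mr)^n\,\overline\lambda_r\qquad\text{a.e. on }W.$$

Together with (H2), this yields $\|\lambda_r-\overline\lambda_r\|_{L^2(W)}\le Cr$.

With $\zeta=\chi$ in Lemma 4, we have

$$\mathcal F\overline\lambda_r(\xi)-\Omega(r|\xi|)\mathcal F(\chi\lambda)(\xi)=\int m(P)\Phi(\xi,P)\,\gamma(dP),$$

where $m(P):=\Omega(r|P^\perp\xi|)-\Omega(r|\xi|)$. The function $\Omega(t)$ is entire in $t^2$, and $|P^\perp\xi|^2=|\xi|^2-|P\xi|^2$. Thus $m$ is $|P\xi|^2$ times a smooth function of $P$. Moreover,

$$|m|\le r(|\xi|-|P^\perp\xi|)\le r|P\xi|^2/|\xi|.$$

A tangent vector $H$ to $G$ at $P$ satisfies $H=PHP^\perp+P^\perp HP$. Hence the derivative of $|P^\perp\xi|^2$ in the direction $H$ has modulus at most $2|H|\,|P\xi|\,|P^\perp\xi|$, and so $|Dm|\le r|P\xi|$. By (5), the last integral has modulus at most $2rg_1(\xi)$. Plancherel's theorem gives the assertion. □

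Since $\operatorname{Var}\widehat\lambda_{N,r}(x)\le\lambda_r(x)/(Nb_qr^q)$ and $\int_W\lambda_r\le C$, we obtain

$$
\mathbb E\|\widehat\lambda_{N,r}-\lambda\|^2_{L^2(W)}\le C\Big(\int\min\{1,r|\xi|\}^4\,|\mathcal F(\chi\lambda)|^2\,d\xi+r^2+\frac1{Nr^q}\Big).\tag{9}
$$

**Theorem 9** (Uniform consistency)**.** *If $\gamma$ is non-degenerate, $r_N\to0$ and $Nr_N^q\to\infty$, then for every $M$*

$$\sup_{\Theta\in\mathcal P(\gamma,M)}\mathbb E\|\widehat\lambda_{N,r_N}-\lambda\|^2_{L^2(W)}\to0.$$

*If $\gamma$ is degenerate and $M$ is large enough, then $\mathcal R_N(\mathcal P(\gamma,M))$ does not tend to zero.*

*Proof.* The first assertion follows from (6) and (9).

For the second, let $\gamma\{P\omega=0\}>0$ for a unit vector $\omega$. Choose independently:

- a projection $P$ with law $\gamma(\cdot\mid P\omega=0)$;
- a point $Y$, uniform in the ball of radius $10d$ of $\omega^\perp$;
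- a real variable $T$ with an arbitrary density $p\le4$ on the interval of length $1/2$ centred at $\omega\cdot(\frac12,\dots,\frac12)$.

Let $\Theta$ be the unit disc of the range of $P$, translated by $Y+T\omega$. This translation has a bounded density, so (H1) and (H2) hold with $M$ independent of $p$. On $W$ we have $\lambda(x)=c\,p(x\cdot\omega)$.

Given a uniformly consistent estimator of $\lambda$, we could average it over the sections of $W$ orthogonal to $\omega$. This would give a uniformly $L^1$-consistent estimator of $p$ from a sample of $T$. After rescaling, that contradicts the result of [7, Chapter 4] recalled in the Introduction. □

### 4.2. Lower bounds and optimality

One construction gives all our lower bounds on rates. Put $A:=64d$ and

$$Y_\Theta:=\sup_{x\in\mathbb R^d,\ t>0}t^{-n}\mathcal H^n(\Theta\cap U\cap B_t(x)).$$

The constants in the next proposition do not depend on $M$.

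**Proposition 10.** *Let $1/h$ and $\ell/h$ be positive integers with $Ah\le\ell\le1/4$. Let $J$ be an integer with $1\le J\le\lfloor1/\ell\rfloor^n$, and let $0<\pi,\delta\le1/2$. There is a class $\mathcal Q$ of random sets, each consisting of one sheet with boundary outside $U$, with the following properties.*

*(i) For each member, $Y_\Theta\le C$ and $\lambda\ge c$ on $U$. On $U\times G$,*

$$V\le C\,\mathcal H^d\otimes\gamma_0,\qquad K\le C\pi h\ell^{-2}\,\mathcal H^d\otimes\gamma_0,$$

*and $K(U\times G)\le C\pi h\ell^{-2}J\ell^n$.*

*(ii) If $\ell^2\ge h$, the sheets have reach at least $c$. If in addition $n\le3$ and $n/4\le s\le1$, then $\|\chi\lambda\|_{H^s}\le C(1+\delta h^{n/4-s})$.*

*(iii) For all $N$,*

$$\mathcal R_N(\mathcal Q)\ge c\,J\ell^n\,\frac{\delta^2\pi^2h^{-q}}{N\delta^2\pi+\ell^nh^{-d}}.\tag{10}$$

*Proof.* Write $x=(u,z)\in\mathbb R^n\times\mathbb R^q$ and fix a unit vector $\mathbf e\in\mathbb R^q$. Take $J$ cubes $Q_j\subset[0,1]^n$ of the grid of mesh $\ell$, with centres $u_j$. Fix $\phi\in C_c^\infty((-\frac14,\frac14)^n)$ with $0\le\phi\le1$ and $\phi=1$ on $[-\frac18,\frac18]^n$. Put

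$$\varphi_j(u):=Ah\,\phi((u-u_j)/\ell).$$

Let $(a,B)\in\mathbb R^q\times\mathbb R^{q\times n}$ have a fixed smooth density $p$, supported where $|B|\le1$ and $a+Bu\in[\frac13,\frac23]^q$ for all $u\in[0,1]^n$. Let $I$ be an independent Bernoulli$(\pi)$ variable, and put $X:=(I,a,B)$. Given $X$, draw independent signs $\varepsilon_j$ with means $g_j(X)$, where $|g_j|\le\delta$.

If $I=1$, let $\Theta^\circ$ be the graph over $[-4,5]^n$ of

$$f(u):=a+Bu+\sum_j\varepsilon_j\varphi_j(u)\mathbf e.$$

If $I=0$, choose $P$ with law $\gamma_0$. Let $\Theta^\circ$ be the disc of radius $10d$ in the range of $P$, translated by a uniform point of the ball of radius $10d$ in $\ker P$.

Finally, put $\Theta:=\Theta^\circ+hZ$, where $Z$ is independent and has a fixed smooth density supported in the unit ball. Let $\Gamma_h$ be the density of $hZ$. The class $\mathcal Q$ is obtained by varying $g=(g_j)$. We write $\lambda_g^\circ$ and $\lambda_g=\Gamma_h*\lambda^\circ_g$ for the mean densities of $\Theta^\circ$ and $\Theta$. In the rest of this proof, the subscript $0$ refers to $g=0$.

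*Proof of (i).* It suffices to prove the bounds for $\Theta^\circ$ on $[-3,4]^d$. There the disc contributes $(1-\pi)c\,\mathcal H^d\otimes\gamma_0$ to $V$, and nothing to $K$.

For the graph, $|\nabla f|\le C$ and $|\nabla^2f|\le Ch\ell^{-2}$, and the curvature vanishes outside the cubes $Q_j$. For fixed $u$, the pair $(f(u),\nabla f(u))$ involves at most one sign. For either value of this sign, the map $(a,B)\mapsto(f(u),\nabla f(u))$ is a shear followed by a translation, so it preserves Lebesgue measure. Hence the pair has density at most $2\|p\|_\infty$, whatever $g$ is.

On a bounded set of slopes, the area factor is bounded, and Lebesgue measure is comparable to $\gamma_0$ in the graph chart of $G$. All the bounds in (i) follow.

*Proof of (ii).* Now $|\nabla^2f|\le C$. The domain of $f$ is convex. Thus, for two points $y,y'$ of the graph, Taylor's formula shows that $y'-y$ is within $C|y'-y|^2$ of the tangent cone at $y$. This gives reach at least $c$ by [10, Theorem 4.18].

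Put $\varphi:=\sum_j\varphi_j$ and $\mathcal J(B):=\det(\mathrm{Id}+B^{\mathsf T}B)^{1/2}$. On $[-3,4]^d$,

$$\lambda_0^\circ(u,z)=(1-\pi)c+\frac\pi2\sum_\pm\int p(z-Bu\mp\varphi(u)\mathbf e,B)\,\mathcal J(B\pm\mathbf e\otimes\nabla\varphi(u))\,dB.$$

This function and its gradient are bounded by $C$, so $\|\chi\lambda_0\|_{H^1}\le C$.

The mean density is affine in $g$, and hence

$$\lambda_g^\circ-\lambda_0^\circ=2\delta\,(\lambda^\circ_{g/(2\delta)}-\lambda_0^\circ).$$

This difference is supported in $W$. Both sets on the right satisfy (H1) with $\gamma_0$ and a dimensional constant. By Theorem 5, the difference has $H^{n/4}$ norm at most $C\delta$. Convolution with $\Gamma_h$ maps $H^{n/4}$ to $H^s$ with norm at most $Ch^{n/4-s}$, which proves (ii).

*Proof of (iii).* Let $\mu_j^\pm$ be the measure $\mathcal H^n$ on the graph of $a+Bu\pm\varphi_j(u)\mathbf e$ over $Q_j$. Put

$$f_j^X:=\tfrac12\,I\;\Gamma_h*(\mu_j^+-\mu_j^-).$$

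Then $f_j^X$ is supported in $Q_j\times[0,1]^q$, and

$$\lambda_g=\lambda_0+\sum_j\mathbb E[g_j(X)f_j^X].\tag{11}$$

Divide $Q_j\times[0,1]^q$ into $L:=\ell^nh^{-d}$ cells of side $h$. Let $t_j(X)\in\mathbb R^L$ be the vector of coefficients of $f_j^X$ with respect to the $L^2$-normalized indicators of these cells. Since $\|f_j^X\|_\infty\le Ch^{-q}$ and $\|f_j^X\|_1\le C\ell^n$, we have

$$|t_j(X)|^2\le C\ell^nh^{-q}.$$

For a lower bound, suppose that $I=1$. Consider the patch of the upper graph over $u_j+[-\ell/16,\ell/16]^n$, and the cells meeting its $h$-neighbourhood. There are at most $C(\ell/h)^n$ such cells, and $\Gamma_h*\mu_j^+$ gives them total mass at least $(\ell/8)^n$.

None of these cells meets the $h$-neighbourhood of the lower graph. Otherwise, a point of the patch and a point of the lower graph would be within $(2+\sqrt d)h\le\ell/16$ of each other. Then $\varphi_j=Ah$ at both base points. Their heights would differ by at least $2Ah-(2+\sqrt d)h>(2+\sqrt d)h$, a contradiction.

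The Cauchy–Schwarz inequality now gives $|t_j(X)|^2\ge c\ell^nh^{-q}$ on $\{I=1\}$. Thus Lemma 7 applies with $\overline\sigma=C\ell^nh^{-q}$ and $\underline\sigma=c\pi\ell^nh^{-q}$.

A copy of $\Theta$ is generated from $(X,\varepsilon_1,\dots,\varepsilon_J)$ by a randomization which does not depend on $g$. By (11) and Bessel's inequality, the cell coefficients of $\widetilde\lambda-\lambda_0$ estimate the vectors $\theta_j$ with total square error at most $\|\widetilde\lambda-\lambda_g\|^2_{L^2(W)}$. This proves (10). □

We can now state the main result. Put $\mathcal P_0:=\mathcal P(\gamma_0,M)$. For $0<\beta\le1$, let $\mathcal P_\beta$ consist of the members of $\mathcal P_0$ with $\|\chi\lambda\|_{H^\beta}\le M$.

**Theorem 11** (Minimax optimality)**.** *Let $n\le3$, $0\le\beta\le1$ and $s:=\max\{\beta,n/4\}$. Let $r_N$ be the largest number $2^{-l}$, $l\in\mathbb Z$, not exceeding $N^{-1/(2s+q)}$. There is $M_0$, depending only on $d$ and $\chi$, such that for $M\ge M_0$ and all large $N$,*

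$$
cN^{-\frac{2s}{2s+q}}\le\mathcal R_N(\mathcal P_\beta)\le\sup_{\Theta\in\mathcal P_\beta}\mathbb E\|\widehat\lambda_{N,r_N}-\lambda\|^2_{L^2(W)}\le CN^{-\frac{2s}{2s+q}}.
$$

*In particular, $\mathcal R_N(\mathcal P_0)\asymp N^{-n/(2d-n)}$. The upper bound holds for every $M\ge1$. The lower bound holds already among the sets of Example 1, with $M_1$ large enough.*

*Proof.* By Theorem 5 or by assumption, $\|\chi\lambda\|_{H^s}\le C$. Hence the right side of (9) is at most $C(r^{2s}+N^{-1}r^{-q})$. This gives the upper bound.

For the lower bound, apply Proposition 10 with

$$h=r_N,\quad\ell=h\lceil h^{-1/2}\rceil,\quad J=\lfloor1/\ell\rfloor^n,\quad\pi=\tfrac12,\quad\delta=\tfrac12h^{s-n/4}.$$

By (i) and (ii), the members of $\mathcal Q$ are as in Example 1, and they belong to $\mathcal P_\beta$ when $M\ge M_0$. Both terms in the denominator of (10) have order $h^{-q-n/2}$. Therefore $\mathcal R_N(\mathcal Q)\ge c\delta^2h^{n/2}\ge ch^{2s}$. □

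**Remark 12.** Curvature must be controlled. Take $\ell=Ah$, $J=\lfloor1/\ell\rfloor^n$ and $\pi=\delta=1/2$ in (10), and let $h\to0$ with $N$ fixed. The minimax risk over single smooth sheets with $V\le C\,\mathcal H^d\otimes\gamma_0$ is then seen to be bounded below, uniformly in $N$.

### 4.3. Arbitrary dimension and integrable curvature

We now drop (H2), and use an estimator based on the tangent planes of the sample. We also consider an alternative to (H1) in which $K$ may be singular. For instance, the sheets may end on a fixed interface.

**(H1′)** $V\le M\,\mathcal H^d\otimes\gamma_0$ on $U\times G$, and $K(U\times G)\le M$.

The variance will be controlled by a moment condition.

**(H3)** $\mathbb E\big[Y_\Theta\cdot(v+k)(U\times G)\big]\le M$.

Let $\mathcal C_1$ be the class defined by (H1′) and (H3). Let $\mathcal C_2$ be the class defined by (H1) with $\gamma=\gamma_0$, and (H3).

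**Theorem 13.** *Let $0<n<d$ and $\iota\in\{1,2\}$, and put*

$$\rho:=\min\Big\{\frac n{2d-n},\ \frac{\iota}{q-1+\iota}\Big\}.$$

*For $M$ large enough and all large $N$,*

$$cN^{-\rho}\le\mathcal R_N(\mathcal C_\iota)\le CN^{-\rho},$$

*provided that the two numbers in the minimum differ. If they are equal, the same bounds hold with an extra factor $(\log N)^2$ on the right.*

The first number is strictly smaller whenever $d\le5$, $n\le2$ or $n=d-1$. Equality means $(n-2\iota)(q-1)=2\iota$, which occurs for five triples $(\iota,n,d)$.

*Proof.* We use a dyadic decomposition in frequency and angle, as in [9].

*The blocks.* Put $\psi_1:=\psi$, and $\psi_R(\xi):=\psi(\xi/R)-\psi(4\xi/R)$ for $R=4,16,\dots$. For each $R\in\{1,4,16,\dots\}$, let $\tau$ run over the powers of $2$ in $[R^{-1/2},2]$, and define

$$
m_{R,\tau}(\xi,P):=\psi_R(\xi)\times\begin{cases}\psi(P\xi/(\tau R)),&\tau=R^{-1/2},\\ \psi(P\xi/(\tau R))-\psi(2P\xi/(\tau R)),&\tau>R^{-1/2}.\end{cases}
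$$

These functions sum to $1$. For $R>1$, we have $|P\xi|\le8\tau|\xi|$ on the support of $m_{R,\tau}$. Thus, for every $R$ and $\xi$, the support in $P$ has $\gamma_0$-measure at most $C\tau^n$.

For $\vartheta\in C^1(G)$, define a random function $X^\vartheta_{R,\tau}$ by

$$\mathcal FX^\vartheta_{R,\tau}(\xi):=\int e^{-i\xi\cdot y}\chi(y)\vartheta(P)\,m_{R,\tau}(\xi,P)\,dv.$$

We omit the superscript when $\vartheta=1$. Then $\mathcal F(\chi\lambda)=\sum_{R,\tau}\mathcal F\,\mathbb E[X_{R,\tau}]$. With $a:=R\tau^2\ge1$, we claim that

$$\mathbb E\|X_{R,\tau}\|_2^2\le CR^qa^{-1},\qquad\|\mathbb E X_{R,\tau}\|_2^2\le C\tau^na^{-\iota}.\tag{12}$$

*Kernel bounds.* Fix $P$ and substitute $\xi=\tau RP\xi'+RP^\perp\xi'$. As a function of $\xi'$, the symbol $m_{R,\tau}$ is supported in a fixed ball, and its derivatives of each order are uniformly bounded. Hence its inverse Fourier transform in $\xi$ has modulus at most

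$$C\tau^nR^d\,(1+\tau R|Px|+R|P^\perp x|)^{-d-1}.\tag{13}$$

This function has integral at most $C$.

If $\tau>R^{-1/2}$, put $\mathbf b:=m_{R,\tau}P\xi/|P\xi|^2$. Then $\mathbf b=(\tau R)^{-1}\psi_R(\xi)\Psi(P\xi/(\tau R))$ for a fixed $\Psi\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. The same substitution gives the bound (13) for the symbols $\tau R\,\mathbf b$ and $a\,D\mathbf b$.

Suppose that $|\vartheta|+\tau|D\vartheta|\le C$. Applying (3) to $\vartheta\mathbf b$ and inverting the Fourier transform, we obtain

$$\|X_{R,\tau}^\vartheta\|_1\le Ca^{-1}(v+k)(U\times\operatorname{supp}\vartheta).\tag{14}$$

For $\tau=R^{-1/2}$ we have $a=1$, and (14) follows directly from (13).

Integrating (13) over $\Theta\cap U$ also gives

$$\|X_{R,\tau}\|_\infty\le C\tau^nR^d\,Y_\Theta(\tau R)^{-n}=CY_\Theta R^q.$$

Together with (14) and (H3), this proves the first bound in (12).

*The mean of a block.* For $\iota=2$, the second bound in (12) follows from (4) if $a=1$, and from (5) if $a>1$. Here we use $\|g_0\|_2+\|g_1\|_2\le C$, which holds for all $n$ by Theorem 5.

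For $\iota=1$, we pair an $L^1$ bound with an $L^\infty$ bound; see [13] for a related use of this pairing in kinetic theory. Take a partition of unity $(\vartheta_l)$ on $G$, subordinate to balls of radius $\tau$ with bounded overlap, with $|D\vartheta_l|\le C/\tau$. Each ball has $\gamma_0$-measure of order $\tau^{nq}$. By (H1′) and (13),

$$\|\mathbb EX^{\vartheta_l}_{R,\tau}\|_\infty\le C\tau^{nq}.$$

For fixed $\xi$, the balls meeting the support of $m_{R,\tau}(\xi,\cdot)$ lie in $\{|P\xi|\le C\tau|\xi|\}$. There are therefore at most $C\tau^{n-nq}$ of them. By Plancherel's theorem, the Cauchy–Schwarz inequality and (14),

$$\|\mathbb EX_{R,\tau}\|_2^2\le C\tau^{n-nq}\sum_l\|\mathbb EX^{\vartheta_l}_{R,\tau}\|_\infty\|\mathbb EX^{\vartheta_l}_{R,\tau}\|_1\le C\tau^na^{-1}.$$

This completes the proof of (12).

*The estimator.* By (12), the mean of a block and the error of its empirical mean have norms at most constants times

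$$\mathsf S:=a^{-\iota/2}\tau^{n/2},\qquad\mathsf E:=N^{-1/2}a^{(q-1)/2}\tau^{-q},$$

respectively. Keep the finitely many blocks with $\mathsf E\le\mathsf S$:

$$\widetilde\lambda:=\sum_{(R,\tau):\,\mathsf E\le\mathsf S}\ \frac1N\sum_{i=1}^NX^{(i)}_{R,\tau}.$$

The triangle inequality gives

$$\big(\mathbb E\|\widetilde\lambda-\chi\lambda\|_2^2\big)^{1/2}\le C\sum_{R,\tau}\min\{\mathsf S,\mathsf E\}.$$

Put $\epsilon:=\min\{\rho,1-\rho\}>0$ and $\mathsf r:=\mathsf E/\mathsf S=N^{-1/2}a^{(q-1+\iota)/2}\tau^{-(2d-n)/2}$. Each term of the last sum is at most

$$
\mathsf S^{1-\rho}\mathsf E^{\rho}\min\{\mathsf r,\mathsf r^{-1}\}^\epsilon
=N^{-\rho/2}\,a^{\frac{\rho(q-1+\iota)-\iota}2}\,(1/\tau)^{\frac{\rho(2d-n)-n}2}\min\{\mathsf r,\mathsf r^{-1}\}^\epsilon.
$$

The variables $a\ge1$ and $1/\tau\ge1/2$ are powers of $2$, and they determine the block. Both of their exponents are non-positive. When either variable is fixed, the sum of the last factor over the other is bounded.

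If one exponent is negative, the total is therefore at most $CN^{-\rho/2}$. If both vanish, sum first over $\tau$. The result is bounded for every $a$, and decays geometrically in $a$ once $a^{q-1+\iota}\ge CN$. The total is then at most $CN^{-\rho/2}\log N$.

*Lower bounds.* Apply Proposition 10 with $\delta=1/2$ and the following parameters. Part (i) shows that $\mathcal Q$ lies in the indicated class, and (10) gives the last column.

| Class | Order of $h$ | $\ell$ | $J$ | $\pi$ | Lower bound |
|---|---|---|---|---|---|
| $\mathcal C_1\cap\mathcal C_2$ | $N^{-2/(2d-n)}$ | $h\lceil h^{-1/2}\rceil$ | $\lfloor1/\ell\rfloor^n$ | $1/2$ | $cN^{-n/(2d-n)}$ |
| $\mathcal C_1$ | $N^{-1/q}$ | $Ah$ | $\lfloor1/\ell\rfloor^{n-1}$ | $1/2$ | $cN^{-1/q}$ |
| $\mathcal C_2$ | $N^{-1/(q+1)}$ | $Ah$ | $\lfloor1/\ell\rfloor^n$ | $h$ | $cN^{-2/(q+1)}$ |

For each class, the larger of its two bounds is $cN^{-\rho}$. □

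### 4.4. Confidence regions without bias correction

By Markov's inequality, Theorem 11 gives a confidence region for the whole function. For large $N$, the ball of $L^2(W)$ with centre $\widehat\lambda_{N,r_N}$ and radius $C\alpha^{-1/2}N^{-s/(2s+q)}$ contains $\lambda$ with probability at least $1-\alpha$, uniformly over $\mathcal P_\beta$.

At finitely many points we use the following result [3, Theorem 10]. For each $N$, let $\mathbf S_N$ be a sum of $N$ independent copies of a vector $(Y_N^{(1)},\dots,Y_N^{(m)})$ with Bernoulli components. Suppose that $w_N\to\infty$, $w_N/N\to0$, and

$$\frac N{w_N}\mathbb P(Y_N^{(j)}=1)\to l_j\in(0,\infty),\qquad\frac N{w_N}\mathbb P(Y_N^{(i)}=Y_N^{(j)}=1)\to0\quad(i\ne j).$$

Then $(\mathbf S_N-\mathbb E\mathbf S_N)/\sqrt{w_N}$ converges in law to $\mathrm N_m(\mathbf 0,\operatorname{diag}(l_1,\dots,l_m))$.

**Theorem 14.** *Let $n\le3$, $0\le\beta<1$ and $\Theta\in\mathcal P_\beta$. Let $r_N$ be as in Theorem 11 and put $w_N:=Nb_qr_N^q$. For almost every $(x_1,\dots,x_m)\in W^m$ with all $\lambda(x_j)>0$,*

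$$\sqrt{w_N}\,\big(\widehat\lambda_{N,r_N}(x_j)-\lambda(x_j)\big)_{j\le m}\xrightarrow{\,d\,}\mathrm N_m\big(\mathbf 0,\operatorname{diag}(\lambda(x_1),\dots,\lambda(x_m))\big).$$

*Consequently, if $K_\alpha$ is the $(1-\alpha)$-quantile of the chi-square distribution with $m$ degrees of freedom, the ellipsoid*

$$\Big\{y\in\mathbb R^m:\ w_N\sum_{j=1}^m\frac{(y_j-\widehat\lambda_{N,r_N}(x_j))^2}{\widehat\lambda_{N,r_N}(x_j)}\le K_\alpha\Big\}$$

*contains $(\lambda(x_1),\dots,\lambda(x_m))$ with probability tending to $1-\alpha$.*

*Proof.* All sums below run over the powers of $2$ with $r\le1/(2M)$. Since $0<s<1$, we have

$$\sum_rr^{-2s}\min\{1,r|\xi|\}^4\le C|\xi|^{2s}.$$

Proposition 8 therefore gives

$$\sum_rr^{-2s}\|\lambda_r-\lambda\|^2_{L^2(W)}\le C\|\chi\lambda\|^2_{H^s}+C\sum_rr^{2-2s}<\infty.$$

Thus $\lambda_r(x)-\lambda(x)=o(r^s)$ along these radii, for a.e. $x\in W$. Since $\sqrt{w_N}\,r_N^s\le C$, the bias is negligible at such points.

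It remains to check the condition on pairs. Put $Z_r:=\mathcal H^d(\Theta_{\oplus r}\cap W)$. The tube formula gives $Z_r\le\min\{1,\Xi r^q\}$, where

$$\Xi:=C\,\mathcal H^n(\Theta\cap U)+\sum_rr^{-q}\int_WO_r\,dx.$$

By (H1) and (H2), $\mathbb E[\Xi]<\infty$. Splitting the sum at $r^q=1/\Xi$ gives $\sum_rr^{-q}Z_r^2\le4\Xi$. Hence

$$\int_{W^2}\sum_rr^{-q}\,\mathbb P(x\in\Theta_{\oplus r},\ x'\in\Theta_{\oplus r})\,dx\,dx'\le4\,\mathbb E[\Xi]<\infty.$$

The summand therefore tends to zero for a.e. pair $(x,x')$. We can now apply [3, Theorem 10] to $Y_N^{(j)}=\mathbf 1\{x_j\in\Theta_{\oplus r_N}\}$, with $l_j=\lambda(x_j)$. This proves the first assertion. The second follows from Slutsky's theorem, since all the denominators are positive with probability tending to one. □

**Remark 15.** For $\beta=0$, the bandwidth and the ellipsoid are computed from the sample and from $N,n,d,\alpha$ alone. Neither $M$ nor the bias coefficients of [3, Theorem 26] are needed. The exceptional null set depends on the law of $\Theta$, and we do not claim that the convergence in Theorem 14 is uniform over the class.
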